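# A SQUARE-ROOT LIMIT FOR INNER-OUTER RANDOMIZED GAUSS–SEIDEL ITERATIONS FOR PAGERANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the inner-outer Gauss–Seidel method for PageRank can gain from its parameters when pages are updated at random, with replacement. We consider weighted graphs in which no link supplies more than a fraction $1/d$ of the weight of its target, with $\sqrt d\le 1/(1-\alpha)$, where $\alpha$ is the damping factor. Among schemes built from such sweeps, matrix-vector products, and linear combinations, with preset coefficients common to all pages, the best worst-case gain over the power method is of order $\sqrt d$ in mean square. It is attained with three vectors and an inner damping factor of order $\sqrt d$. Inner damping factors in $[0,1]$ gain at most $O(\log d)$. In the Euclidean norm, these limits persist when bounded coefficients are chosen with hindsight. For loopless doubly stochastic matrices, the gain is also attained, up to a logarithm, by ordinary sweeps in freshly shuffled orders.

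**Key words.** damping factor, inner-outer iterations, lower bounds, PageRank, randomized Gauss–Seidel

**AMS subject classifications.** 65F10, 65C40, 65Y20

## 1. Introduction.

The PageRank vector solves a linear system whose difficulty is governed by a damping factor $\alpha\in(0,1)$. In the worst case the power method needs on the order of $1/(1-\alpha)$ passes through the graph for each digit of accuracy. Gleich, Gray, Greif, and Lau [8] reduce the observed cost by repeatedly solving, to low accuracy, a system with an inner damping factor $\beta<\alpha$. With Gauss–Seidel as the inner solver their gains are small and sometimes negative. They suggest that analysis might reveal better parameters [8, sections 6.3 and 7].

In this paper we find how far the choice of parameters can go. If the order of the pages is prescribed, no choice improves the worst-case convergence factor of the power method. If pages are updated at random, with replacement, the answer depends on a quantity $d$ that equals the degree for a regular graph. We prove the following.

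* An inner damping factor much *larger* than one accelerates convergence in proportion to its size, up to order $\min\{\sqrt d,1/(1-\alpha)\}$ (Theorem 4.3).
* With inner damping factors in $[0,B]$, the worst-case gain on weighted graphs is $O(\min\{\sqrt d,\,B+\log d\})$ (Theorem 5.1). The bound allows changing parameters, relaxation factors in $[0,2]$, unlimited storage, and linear combinations of iterates, provided that all pages use the same coefficients.

Thus the optimal gain has order $\sqrt d$, and it cannot be reached in the range $\beta<\alpha$. The lower bound is our main result. It holds in mean square for preset coefficients. For bounded coefficients chosen after seeing the graph and all the random choices, it holds with high probability in the Euclidean norm. The proof assigns complex weights to the possible update histories, under which an entire sweep acts on a given eigenvector like a single matrix-vector product.

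Arithmetic is exact throughout. The results concern orders of growth, and our constants are too large to predict savings on Web crawls.

Section 2 describes the model and earlier work. The algorithm is given in section 3 and analyzed in section 4. Section 5 contains the lower bound. Section 6 treats sweeps that visit every page exactly once, and section 7 concludes.

## 2. The problem and the class of methods.

Let $P$ be an $n\times n$ column stochastic matrix and $\mathbf v$ a probability vector. We seek the solution of

$$(I-T)\mathbf x=(1-\alpha)\mathbf v,\qquad T=\alpha P. \tag{2.1}$$

We write $\mathbf e$ for the vector of ones and $\mathbf e_j$ for the $j$th unit vector. For an integer $d\ge3$, call the problem *$d$-diffuse* if some positive probability vector $\mathbf w$ satisfies

$$T\mathbf w\le\mathbf w,\qquad T_{ij}w_j\le w_i/d\quad\text{for all } i,j. \tag{2.2}$$

For $\mathbf w=\mathbf x$, this says that no page receives more than $1/d$ of its rank through one link. A doubly stochastic matrix with entries at most $1/d$ satisfies (2.2) with $\mathbf w=\mathbf e/n$, and we always make that choice for such matrices. Our algorithms do not need $\mathbf w$. It serves to define the norm $\|\mathbf y\|^2=\sum_i y_i^2/w_i$ and its inner product.

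LEMMA 2.1. *Under* (2.2), *we have* $\|\mathbf y\|_1\le\|\mathbf y\|$, $\|T\|\le\sqrt\alpha$, *and* $\|T\mathbf e_j\|^2\le\|\mathbf e_j\|^2/d$.

*Proof.* The Cauchy–Schwarz inequality gives the first claim, and also $(T\mathbf y)_i^2\le (T\mathbf w)_i\sum_jT_{ij}y_j^2/w_j$. Divide by $w_i$ and sum over $i$ to obtain the second. Finally, $\sum_iT_{ij}^2/w_i\le\sum_iT_{ij}/(dw_j)\le 1/(dw_j)$. $\square$

In a *random sweep*, every page has an independent Poisson clock of rate one on the time interval $[0,1]$. When the clock of page $j$ rings at time $t$, we set

$$y_j\leftarrow(1-\omega(t))y_j+\beta(t)(P\mathbf y)_j+f_j(t). \tag{2.3}$$

Pages are therefore chosen uniformly with replacement. If $P$ has zero diagonal, $\omega=1$, and $\beta,\mathbf f$ are constant, (2.3) is the Gauss–Seidel update for $(I-\beta P)\mathbf y=\mathbf f$. A sweep reads each row once on average. We count a sweep, or a product with $P$, as one *pass*.

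A *$k$-pass scheme* starts with $\mathbf v$ and generates one new vector in each pass, in one of two ways.

1. It multiplies a linear combination of earlier vectors by $P$.
2. It performs a sweep with new clocks and keeps the final vector. The initial vector and $\mathbf f(t)$ are linear combinations of earlier vectors, with $0\le\omega(t)\le2$ and $0\le\beta(t)\le B$.

The output $\widehat{\mathbf x}$ is a linear combination of all these vectors. The coefficients, including $\beta$ and $\omega$, are real numbers or bounded measurable functions of $t$, and they are the same for all pages.

A scheme is *preset* if its operations and coefficients do not depend on $P$, $n$, $\mathbf v$, or the clocks. It is *$L$-bounded* if all coefficients have absolute value and Lipschitz constant at most $L$. For $P$ with zero diagonal, every run of Algorithms 1–3 of [8] with random sweeps is a run of an $L$-bounded scheme, with $L$ depending only on the number of passes. This holds for every inner tolerance.

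A standard support argument (see, for example, [12]) shows why the order must be randomized.

PROPOSITION 2.2. *For every $\alpha,d,k$ there are a $d$-regular directed graph, a vector $\mathbf v$, and an order of the pages such that every $k$-pass scheme whose sweeps follow that order has $\|\widehat{\mathbf x}-\mathbf x\|_1\ge\alpha^{k+1}/2$.*

*Proof.* Take layers $0,\dots,N-1$ of $d$ pages each, and link every page to all pages in the next layer modulo $N$. Let $\mathbf v$ be uniform on layer $0$, and sweep the layers in decreasing order. Each pass extends the support by at most one layer. The mass of $\mathbf x$ beyond layer $k$ is at least $\alpha^{k+1}-\alpha^N$, so it suffices to take $N$ large. $\square$

Limits on over-relaxation for PageRank are studied in [9]. Randomized Gauss–Seidel is analyzed in [13], and randomized PageRank updates in [11]. For (2.1), the bounds for randomized relaxation in [7] give a factor of about $e^{-(1-\alpha)}$ per pass, the same order as the power method.

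The closest relatives of our algorithm are the variance-reduced methods of [1, 3, 15]. They combine exact residuals with sampled inner steps, and absorb the sampling error by a proximal term. We use that idea in section 4. With column sampling, such methods give pass counts of the same order as ours on regular graphs. What sections 3, 4, and 6 add is that Gauss–Seidel sweeps realize this gain through the inner damping factor, even without replacement.

Lower bounds for sampled methods are proved in [2, 10] by following polynomial degrees or supports, on problems that are not PageRank problems. On our test matrices a sweep makes more than $d$ updates on average, so counting one degree per update cannot give $\sqrt d$. The lower bounds in [6] concern matrix-vector products alone. Algorithms outside our class can be much faster, as the nearly-linear-time solver of [5] shows.

## 3. An iteration with a large inner damping factor.

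Fix $b\ge1$ and put $\beta=\alpha b$. When $\beta$ is large, a sweep with $I-\beta P$ amplifies the slowly converging components roughly like $e^{bt}$. We let the right-hand side grow at that rate, and remove the growth afterwards.

**Algorithm 1.** Inner-outer iteration with inner damping factor $\beta=\alpha b$.

```
Input: P, α, b, v, K
Output: x
1: x ← v
2: for k = 1, ..., K
3:     r ← αPx + (1 − α)v − x
4:     Y ← 0
5:     for each ring (t, j) of a random sweep, in increasing t
6:         Y_j ← αb (PY)_j + exp(bt) r_j
7:     x ← x + b exp(−b) Y
8:     x ← αPx + (1 − α)v
9: end for
```

Line 3 computes the outer residual, and lines 4–6 form a single inner sweep. The correction in line 7 is concentrated on the pages updated last. The power step in line 8 spreads it out again. An outer iteration takes three passes. Three vectors suffice, since line 8 can use $\mathbf Y$ as scratch space.

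## 4. Convergence analysis.

Assume (2.2), and condition on the current iterate $\mathbf x_k$. Define

$$\mathbf c=\mathbf x-\mathbf x_k,\qquad U=b(I-T),\qquad\delta=b(1-\alpha),\qquad\mathbf q=b(I+U)^{-1}\mathbf r.$$

Since $\mathbf r=(I-T)\mathbf c$, we also have $\mathbf q=U(I+U)^{-1}\mathbf c$. By Lemma 2.1, $\langle\mathbf y,U\mathbf y\rangle\ge(\delta/2)\|\mathbf y\|^2$, and hence $\|e^{-tU}\|^2\le e^{-\delta t}$.

**4.1. The mean of an outer iteration.** Put $\mathbf y(t)=e^{-bt}\mathbf Y(t)$ and $\mathbf p(t)=\mathbf r+bT\mathbf y(t)$. Between rings $\mathbf y$ decays at rate $b$, and a ring at $j$ replaces $y_j$ by $p_j$. If $\widetilde N_j$ denotes the compensated Poisson process of page $j$, then

$$d\mathbf y=\big(\mathbf r-(I+U)\mathbf y\big)\,dt+\sum_j\mathbf e_j\,(p_j-y_j)(t-)\,d\widetilde N_j. \tag{4.1}$$

Using bars for expectations, we obtain

$$b\bar{\mathbf y}(t)=(I-e^{-t(I+U)})\mathbf q,\qquad\|\bar{\mathbf p}(t)\|\le5\|\mathbf q\|. \tag{4.2}$$

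The inequality uses $\mathbf r=\mathbf q/b+(I-T)\mathbf q$, which gives $\|\mathbf r\|\le3\|\mathbf q\|$. The next error is

$$\mathbf x-\mathbf x_{k+1}=Tg(U)\mathbf c-\big(\mathbf p(1)-\bar{\mathbf p}(1)\big),\qquad g(u)=\frac{1+ue^{-1-u}}{1+u}. \tag{4.3}$$

LEMMA 4.1. *If $\delta\le1$, then $\|g(U)\mathbf c\|^2\le(1-\delta/5)\|\mathbf c\|^2-\|\mathbf q\|^2/16$.*

*Proof.* We have $g(u)=\mathbb Ee^{-uS}$, where $S$ is the minimum of $1$ and an exponential variable of mean one. By convexity,

$$\|g(U)\mathbf c\|^2\le g(\delta)\|\mathbf c\|^2=\Big(1-\delta\,\frac{1-e^{-1-\delta}}{1+\delta}\Big)\|\mathbf c\|^2\le(1-2\delta/5)\|\mathbf c\|^2.$$

For real $\xi$,

$$1-|g(i\xi)|^2=\frac{(1-e^{-2})\xi^2-2e^{-1}\xi\sin\xi}{1+\xi^2}\ge\frac18\,\frac{\xi^2}{1+\xi^2}.$$

The bounded subharmonic function $|g(u)|^2+\frac18|u/(1+u)|^2$ is therefore at most one on the right half-plane.

We use the vector form of von Neumann's inequality, which follows from the unitary dilation theorem [16] and the Cayley transform. If the numerical range of $U$ lies in the open right half-plane and $F_1,F_2$ are bounded and holomorphic there, then

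$$\|F_1(U)\mathbf c\|^2+\|F_2(U)\mathbf c\|^2\le\sup(|F_1|^2+|F_2|^2)\,\|\mathbf c\|^2.$$

Thus $\|g(U)\mathbf c\|^2\le\|\mathbf c\|^2-\|\mathbf q\|^2/8$. Average the two estimates. $\square$

**4.2. Fluctuations of the inner sweep.** The negative term in Lemma 4.1 pays for the randomness.

LEMMA 4.2. *If $1\le b\le\sqrt d/25$, then $\mathbb E\|\mathbf p(1)-\bar{\mathbf p}(1)\|^2\le\|\mathbf q\|^2/16$.*

*Proof.* Let $Z$ and $V$ be the suprema over $[0,1]$ of $\mathbb E\|\mathbf p\|^2$ and $\mathbb E\|\mathbf p-\bar{\mathbf p}\|^2$. They are finite because the number of rings has all exponential moments. From

$$\tfrac{d}{dt}\mathbb Ey_j^2=-(2b+1)\mathbb Ey_j^2+\mathbb Ep_j^2$$

we get $\mathbb E\|\mathbf y\|^2\le Z/3$, and so $\mathbb E\|\mathbf p-\mathbf y\|^2\le5Z/2$. By (4.1),

$$\mathbf p(t)-\bar{\mathbf p}(t)=b\sum_j\int_0^te^{-(t-s)(I+U)}T\mathbf e_j\,(p_j-y_j)(s-)\,d\widetilde N_j(s).$$

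The isometry for compensated Poisson integrals and Lemma 2.1 give

$$V\le\frac{b^2}{2d}\cdot\frac{5Z}{2}\le \frac Z{500}.$$

Also $Z\le25\|\mathbf q\|^2+V$ by (4.2). Hence $V\le25\|\mathbf q\|^2/499$. $\square$

The second term of (4.3) has mean zero, so the two lemmas yield the following.

THEOREM 4.3. *For a $d$-diffuse problem and $1\le b\le\min\{\sqrt d/25,\,1/(1-\alpha)\}$, Algorithm* 1 *satisfies*

$$\mathbb E\|\mathbf x_K-\mathbf x\|_1^2\le\mathbb E\|\mathbf x_K-\mathbf x\|^2\le\Big(1-\frac{b(1-\alpha)}5\Big)^K\|\mathbf v-\mathbf x\|^2.$$

The Neumann series and Lemma 2.1 give $\|\mathbf x\|\le2\|\mathbf v\|$, so the initial error is at most $3\|\mathbf v\|$.

## 5. A lower bound for all choices of the parameters.

Let $\mathcal D_d$ be the set of pairs $(P,\mathbf v)$, of any dimension $n$, in which $P$ is doubly stochastic with zero diagonal and entries at most $1/d$, and $\mathbf v\le2\mathbf e/n$. On this set $\|\mathbf y\|=\sqrt n\,\|\mathbf y\|_2$ and $\|\mathbf v\|\le\sqrt2$.

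THEOREM 5.1. *Let $0<\alpha<1$, $d\ge3$, $B\ge0$, and $k\ge1$. Put*

$$\Gamma=\min\{\sqrt d,\;B+\log d+2\},\qquad E_k=\exp\big(-4000\,\Gamma k(1-\alpha)/\alpha\big).$$

(a) *For every preset $k$-pass scheme there is a problem in $\mathcal D_d$ with* $(\mathbb E\|\widehat{\mathbf x}-\mathbf x\|_1^2)^{1/2}\ge E_k/6$.

(b) *For every $L$ there is a problem in $\mathcal D_d$ such that, with probability at least $0.99$ over the clocks, all $L$-bounded $k$-pass schemes simultaneously satisfy $\|\widehat{\mathbf x}-\mathbf x\|\ge E_k/7$.*

Part (b) covers any rule for selecting the coefficients, including residual tests, normalization, and Krylov acceleration, as long as they remain $L$-bounded. The value of $L$ affects the size of the example but not the bound.

The proof rests on the following observation. In a group of about $d$ pages, the number of updates fluctuates by a relative amount $d^{-1/2}$. A sweep responds to that fluctuation much as it would to a change of the same size in an eigenvalue.

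We use one of two settings:

$$\text{(I)}\ \ \ell=0,\ \ \theta=\frac1{125\sqrt d};\qquad\qquad\text{(II)}\ \ \ell=\lceil B+\log d\rceil,\ \ \theta=\frac1{125}.$$

Choose one for which $(\ell+1)/\theta\le125\Gamma$.

**5.1. The test matrices.** With the principal square root, define

$$\psi(s)=1+\theta\,\frac{1-s}{s}\,e^{\sqrt{1-s}},\qquad0<|s|\le1,$$

and let $z_\varphi=\psi(e^{-i\varphi})$ for $|\varphi|\le\pi$. Then

$$|z_\varphi-1|\le\theta e^{\sqrt2}\min\{2,|\varphi|\}. \tag{5.1}$$

The exponential factor bends this curve away from the unit circle near $1$, so that its points are eigenvalues of fairly small stochastic matrices.

LEMMA 5.2. *For $0<|\varphi|\le\pi$ there is $(P_\varphi,\mathbf v_\varphi)\in\mathcal D_d$ of dimension $n_\varphi\le38d/\sqrt{|\varphi|}$, and a vector $\mathbf u$ with entries of modulus one, such that $\mathbf u^TP_\varphi=z_\varphi\mathbf u^T$ and $\mathbf u^T\mathbf v_\varphi=1/2$.*

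*Proof.* By conjugation we may take $\varphi>0$. Write $z_\varphi-1=\rho e^{i(\pi/2+\vartheta)}$, where

$$\vartheta=\frac\varphi2+\sqrt{2\sin(\varphi/2)}\,\sin\frac{\pi-\varphi}4.$$

The second term is at most $\sqrt2(\pi-\varphi)/4$, so $\vartheta\le\pi/2$. Also $\vartheta\ge\sqrt\varphi/3$: use the second term when $\varphi\le\pi/2$ and the first otherwise. By (5.1), $2\rho\le\varphi/2\le\vartheta$.

Let $N=\lceil\pi/\vartheta\rceil+1$. Then $N\ge3$ and $\vartheta/2\le\pi/N\le\vartheta$. Define $p_\pm$ by

$$p_++p_-=\frac{\rho\sin\vartheta}{2\sin^2(\pi/N)},\qquad p_+-p_-=\frac{\rho\cos\vartheta}{\sin(2\pi/N)}.$$

The ratio of the difference to the sum is $\cot\vartheta\tan(\pi/N)\in[0,1]$, so $p_\pm\ge0$. The sum is at most $\rho\cot(\vartheta/2)\le2\rho/\vartheta\le1$.

Let $C$ be the transition matrix on $\mathbb Z/N\mathbb Z$ that moves by $\pm1$ with probabilities $p_\pm$ and otherwise stays put. For $\zeta=e^{2\pi i/N}$, its left eigenvector $(\zeta^a)_a$ has eigenvalue

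$$1+p_+(\zeta-1)+p_-(\bar\zeta-1)=z_\varphi.$$

Put $P_\varphi=C\otimes(\mathbf e\mathbf e^T-I)/d$, where the second factor has order $d+1$. On block $a$, let $\mathbf u$ have entries $\zeta^a$ and $\mathbf v_\varphi$ have entries $(1+\cos(2\pi a/N))/n_\varphi$. Since $N\ge3$, we have $\mathbf u^T\mathbf v_\varphi=1/2$. Finally, $n_\varphi=N(d+1)\le12\pi d/\sqrt\varphi$. $\square$

**5.2. Complex rates for the clocks.** The next lemma is the central step. Its last inequality is a change-of-measure bound in the manner of Chapman and Robbins [4], with a complex weight.

LEMMA 5.3. *For each preset $k$-pass scheme there is a polynomial $R$ of degree at most $k(\ell+1)$ such that, on every problem $(P_\varphi,\mathbf v_\varphi)$,*

$$\mathbb E\|\widehat{\mathbf x}-\mathbf x\|_1^2\ge\frac14\,\Big|\frac{1-\alpha}{1-\alpha z_\varphi}-R(z_\varphi)\Big|^2e^{-10k|\varphi|^{3/2}}.$$

*Proof.* Consider one sweep. Put $a(t)=\int_t^1\beta$ and $h(t)=\exp\int_t^1(\beta-\omega)$, and define the polynomials

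$$Q_t(z)=h(t)\sum_{j=0}^{\ell}\frac{(a(t)(z-1))^j}{j!},\qquad\Pi_t(z)=1+\int_t^1(\beta(s)z-\omega(s))Q_s(z)\,ds.$$

The polynomial $Q_t$ is a Taylor polynomial at $z=1$ of $F_t=\exp\int_t^1(\beta z-\omega)$. This function satisfies $F_t=1+\int_t^1(\beta z-\omega)F_s\,ds$. Comparing coefficients gives

$$\Pi_t(z)-Q_t(z)=\frac{(z-1)^{\ell+1}}{\ell!}\int_t^1\beta(s)h(s)a(s)^\ell\,ds. \tag{5.2}$$

Because $\beta\ge0$ and $\omega\le2$, we have, however large $\beta$ is,

$$\int_t^1\beta(s)h(s)\,ds\le e^2h(t)\int_t^1\beta(s)e^{-\int_t^s\beta}\,ds\le e^2h(t). \tag{5.3}$$

Now take $z=z_\varphi$. In setting (I), (5.2) and (5.3) give $|\Pi_t/Q_t-1|\le e^2|z-1|$.

In setting (II), (5.1) gives $B|z-1|\le\ell/15$. Hence $(B|z-1|)^\ell/\ell!\le5^{-\ell}$, and summing the tail of the exponential series gives

$$|Q_t|/h(t)\ge e^{-\ell/15}-5^{-\ell}/14\ge(4/5)^\ell.$$

Thus $|\Pi_t/Q_t-1|\le e^2|z-1|4^{-\ell}\le e^2|z-1|/\sqrt d$.

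In both settings, (5.1) now shows that $|\Pi_t/Q_t-1|\le\min\{2,|\varphi|\}/(4\sqrt d)\le1/2$. We may therefore define

$$\lambda(t)=\frac{Q_t(z)}{\Pi_t(z)},\qquad\text{with}\qquad|\lambda(t)-1|\le\frac{|\varphi|}{2\sqrt d}. \tag{5.4}$$

Give the sweep the complex weight

$$\exp\Big(-n_\varphi\int_0^1(\lambda-1)\Big)\prod_{\text{rings }(t,j)}\lambda(t).$$

By the exponential formula for Poisson processes, its mean is one and its mean square modulus is $\exp(n_\varphi\int_0^1|\lambda-1|^2)$. Let $\Lambda$ be the product of the weights of all sweeps. Independence, (5.4), and Lemma 5.2 give

$$\mathbb E\Lambda=1,\qquad\mathbb E|\Lambda|^2\le e^{10k|\varphi|^{3/2}}. \tag{5.5}$$

We claim that, for the vector $\mathbf g$ produced in pass $i$, the number $\mathbb E[\Lambda\mathbf u^T\mathbf g]$ is the value at $z_\varphi$ of a polynomial of degree at most $i(\ell+1)$ that does not depend on $\varphi$. For $\mathbf v_\varphi$ the polynomial is $1/2$. A product with $P_\varphi$ multiplies the polynomial by $z$.

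For a sweep, let $\Lambda_t$ be the weight accumulated up to time $t$, including earlier sweeps. It is a martingale. Put $M(t)=\mathbb E[\Lambda_t\mathbf u^T\mathbf y(t)]$ and $\Phi(t)=\mathbb E[\Lambda\mathbf u^T\mathbf f(t)]$. A ring at $j$ multiplies $\Lambda_t$ by $\lambda$ and adds a vector $\Delta_j$ to $\mathbf y$, where $\sum_j\Delta_j=(\beta P_\varphi-\omega I)\mathbf y+\mathbf f$. Hence, for almost every $t$,

$$M'=-n_\varphi(\lambda-1)M+\sum_j\mathbb E\big[\Lambda_t\mathbf u^T(\lambda(\mathbf y+\Delta_j)-\mathbf y)\big]=\lambda\big((\beta z-\omega)M+\Phi\big).$$

Since $\lambda\Pi_t=Q_t$ and $\partial_t\Pi_t=-(\beta z-\omega)Q_t$, we get $(\Pi_tM)'=Q_t\Phi$. Therefore

$$M(1)=\Pi_0(z)M(0)+\int_0^1Q_t(z)\Phi(t)\,dt.$$

The degree rises by at most $\ell+1$, which proves the claim.

Write $\mathbb E[\Lambda\mathbf u^T\widehat{\mathbf x}]=R(z)/2$. By (2.1), $\mathbf u^T\mathbf x=(1-\alpha)/(2(1-\alpha z))$. Apply the Cauchy–Schwarz inequality to $\mathbb E[\Lambda\mathbf u^T(\mathbf x-\widehat{\mathbf x})]$, using (5.5) and $|\mathbf u^T\mathbf y|\le\|\mathbf y\|_1$. $\square$

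**5.3. Polynomial approximation on the curve.** The loss in Lemma 5.3 is small only near $\varphi=0$. We account for this by averaging logarithms against harmonic measure, a device also used in trace reconstruction [14].

LEMMA 5.4. *Let $\varepsilon=(1-\alpha)/(\alpha\theta)$. There is a probability measure $\mu$ with a density on $[-\pi,\pi]$ such that $\int|\varphi|^{3/2}d\mu\le6\varepsilon$ and, for every polynomial $R$ of degree at most $D$,*

$$\int\log\Big|\frac{1-\alpha}{1-\alpha z_\varphi}-R(z_\varphi)\Big|\,d\mu\ge-\log3-(D+1)\varepsilon.$$

*Proof.* On $(0,1]$ the function $\psi$ decreases from $\infty$ to $1$. Thus $\psi(s_0)=1/\alpha$ for some $s_0\in(0,1)$, and $(1-s_0)/s_0\le\varepsilon$. Define

$$d\mu=\frac{1-s_0^2}{|e^{-i\varphi}-s_0|^2}\,\frac{d\varphi}{2\pi}.$$

Since $|e^{-i\varphi}-s_0|^2\ge4s_0\varphi^2/\pi^2$, the density is at most $\pi\varepsilon/(4\varphi^2)$. It follows that $\int|\varphi|^{3/2}d\mu\le\pi^{3/2}\varepsilon\le6\varepsilon$.

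Lemma 5.2 implies $|\psi|\le1$ on the unit circle. By Rouché's theorem, $s-\alpha s\psi(s)$ has exactly one zero in the disk, namely $s_0$. Consequently

$$H(s)=s^D\,\frac{s-s_0}{1-s_0s}\Big(\frac{1-\alpha}{1-\alpha\psi(s)}-R(\psi(s))\Big)$$

is holomorphic in the disk and continuous on its closure. Logarithmic differentiation of $\psi-1$ gives

$$|H(s_0)|=\frac{s_0^D(1-\alpha)}{\alpha|\psi'(s_0)|(1-s_0^2)}=\frac{s_0^D}{(1+s_0)\big(s_0^{-1}+\frac12\sqrt{1-s_0}\big)}\ge\frac{s_0^{D+1}}3.$$

Since $\log|H|$ is subharmonic, $\int\log|H(e^{-i\varphi})|\,d\mu\ge\log|H(s_0)|$. The first two factors of $H$ have modulus one on the circle, and $s_0\ge e^{-\varepsilon}$. $\square$

**5.4. Proof of Theorem 5.1.** Fix a preset scheme, and let $W(\varphi)$ be its mean square 1-norm error on $(P_\varphi,\mathbf v_\varphi)$. Jensen's inequality and Lemmas 5.3 and 5.4 give

$$\int W\,d\mu\ge\frac1{36}\exp\big(-2(k(\ell+1)+1)\varepsilon-60k\varepsilon\big)\ge\frac1{36}e^{-64k(\ell+1)\varepsilon}\ge\frac{E_k^2}{36}. \tag{5.6}$$

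This proves (a).

For (b), draw $\varphi_1,\dots,\varphi_m$ independently from the probability measure $c\,d\mu/n_\varphi$, where $c$ is the normalizing constant. Write $n_i=n_{\varphi_i}$ and $n=\sum n_i$, and note that $\mathbb En_i=c$. Let $P$ be block diagonal with blocks $P_{\varphi_i}$, and let $\mathbf v$ have blocks $(n_i/n)\mathbf v_{\varphi_i}$. This problem belongs to $\mathcal D_d$.

For a scheme $\sigma$, let $X_i(\sigma)$ be $n_i$ times its squared 1-norm error on $(P_{\varphi_i},\mathbf v_{\varphi_i})$, using the clocks of block $i$. By linearity and the Cauchy–Schwarz inequality,

$$\|\widehat{\mathbf x}-\mathbf x\|^2\ge\frac{\sum_iX_i(\sigma)}{\sum_in_i}. \tag{5.7}$$

The random functions $X_i$ are independent and identically distributed. By (5.6), $\mathbb EX_i(\sigma)\ge cE_k^2/36$ for every $\sigma$.

We finish with Wald's compactness argument [17]. There are finitely many sequences of operation types, so the $L$-bounded schemes form a compact metric space by the Arzelà–Ascoli theorem. Each $X_i$ is nonnegative and almost surely continuous on it. By monotone convergence, every scheme has a neighborhood $O$ with

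$$\mathbb E\inf_{\sigma\in O}X_i(\sigma)>cE_k^2/40.$$

Take a finite subcover, and apply the law of large numbers to each infimum and to $n_i$. For large $m$, the right side of (5.7) exceeds $E_k^2/49$ for all $\sigma$ with probability at least $0.99$. Some fixed choice of $\varphi_1,\dots,\varphi_m$ retains this probability over the clocks. $\square$

COROLLARY 5.5. *Let $\alpha\ge1/2$, $B\ge\log d$, and $0<\tau\le1/50$, and suppose that $\gamma=\min\{B,\sqrt d\}\le1/(1-\alpha)$. The least number of passes with which a preset scheme attains root mean square* 1*-norm error $\tau$ throughout $\mathcal D_d$ is*

$$\Theta\Big(\frac{\log(1/\tau)}{(1-\alpha)\min\{B,\sqrt d\}}\Big),$$

*with absolute implied constants.*

*Proof.* For the lower bound use Theorem 5.1(a) and $\Gamma\le4\gamma$. For the upper bound use Theorem 4.3 with $b=\gamma/25$ if $\gamma\ge25$, and the power method otherwise. $\square$

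## 6. Sweeps in shuffled order.

The gain is also available from the ordinary Gauss–Seidel routine, which visits each page once. In this section $P$ is doubly stochastic with zero diagonal and entries at most $1/d$. We rescale $\|\cdot\|$ to be the Euclidean norm.

Draw independent uniform times $t_j\in[0,1]$ and order the pages by them. Given $\mathbf r$, perform one Gauss–Seidel sweep for $I-\alpha bP$ in this order, starting from zero, with right-hand side $(e^{(b+1)t_j}r_j)_j$. If the result is $\mathbf Y$, put

$$\mathcal Z\mathbf r=\mathbf r+e^{-(b+1)}bT\mathbf Y.$$

LEMMA 6.1. *If $16\le b\le\sqrt d/100$ and $\mathbf q=b(I+U)^{-1}\mathbf r$, then $\mathbb E\|\mathcal Z\mathbf r-\mathbf q\|^2\le\|\mathbf q\|^2/4$.*

*Proof.* Put $\mathbf h_j=bT\mathbf e_j$ and $\kappa=b^2/d\le10^{-4}$, so that $\|\mathbf h_j\|^2\le\kappa$. We have $\mathcal Z\mathbf r=\mathbf p(1)$, where now

$$\mathbf p(t)=\mathbf r+\sum_{t_j\le t}e^{-(b+1)(t-t_j)}\mathbf h_j\,p_j(t_j-).$$

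The deterministic function $\bar{\mathbf p}$ of section 4 satisfies

$$\bar{\mathbf p}(t)=\mathbf r+\int_0^te^{-(b+1)(t-s)}bT\bar{\mathbf p}(s)\,ds.$$

By (4.2),

$$\|\bar{\mathbf p}(1)-\mathbf q\|=\|\mathbf q/b-Te^{-(I+U)}\mathbf q\|\le0.44\|\mathbf q\|. \tag{6.1}$$

Let $G(t,s)$ be $e^{-(b+1)(t-s)}$ times the product of the factors $I+\mathbf h_j\mathbf e_j^T$ over the updates in $(s,t]$, with later factors on the left. A superscript indicates that the factor of that page is omitted. Put $F_j(s)=G^j(1,s)\mathbf h_j\bar p_j(s)$. Variation of constants gives $\mathbf p(1)-\bar{\mathbf p}(1)=\sum_jX_j-W$, where

$$X_j=F_j(t_j)-\int_0^1F_j(s)\,ds,\qquad W=\sum_j\int_0^1(G-G^j)(1,s)\,\mathbf h_j\bar p_j(s)\,ds.$$

We will use $0\le G^j\le G$ and

$$(G-G^j)(1,s)=\mathbf 1_{t_j>s}\,G(1,t_j)\,\mathbf h_j\mathbf e_j^T\,G(t_j-,s). \tag{6.2}$$

*Comparison with Poisson clocks.* Consider a sum, over subsets of the updates $(t,j)$, of a fixed nonnegative function of the subset. Its expectation can only increase if the updates are generated by Poisson clocks instead. Indeed, both expectations are sums of the same integrals, but in the shuffled case the pages must be distinct. Entries of $G$ are sums of this kind, as are their products and nonnegative integrals.

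With Poisson clocks, $\mathbf g(t)=G(t,s)\mathbf a$ satisfies $\frac d{dt}\mathbb E\|\mathbf g\|^2\le(\kappa-2)\mathbb E\|\mathbf g\|^2\le0$. Its moments $M_{il}=\mathbb Eg_ig_l$ satisfy

$$M_{il}'=-2(b+1)M_{il}+b(TM+MT^T)_{il}+b^2\sum_jT_{ij}T_{lj}M_{jj}.$$

This linear system preserves entrywise order. The matrix of ones is a supersolution, because $\sum_jT_{ij}T_{lj}\le1/d$. Since $\mathbf h_j\le(b/d)\mathbf e$, we obtain in both models

$$\mathbb E\|G(t,s)\mathbf h_j\|^2\le\kappa,\qquad\mathbb E\,(G(t,s)\mathbf h_j)_j^2\le(b/d)^2. \tag{6.3}$$

*The terms $X_j$.* By (6.3), $\mathbb E\|X_j\|^2\le\kappa\int\bar p_j^2$. For $l\ne j$, let $X_j^l$ be $X_j$ with page $l$ also omitted. It does not depend on $t_l$, and both $X_j$ and $X_j^l$ have mean zero over $t_j$. Hence

$$\mathbb E\langle X_j,X_l\rangle=\mathbb E\langle X_j-X_j^l,\,X_l-X_l^j\rangle,$$

and the sum of the cross terms is at most

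$$\sum_{j\ne l}\mathbb E\|X_j-X_j^l\|^2\le\sum_j\int_0^1\bar p_j(s)^2\sum_l\mathbb E\|(G-G^l)(1,s)\mathbf h_j\|^2\,ds.$$

By (6.2), the comparison, and the independence of Poisson increments, the inner sum is at most

$$\int_s^1\sum_l\mathbb E\|G(1,t)\mathbf h_l\|^2\;\mathbb E(G(t,s)\mathbf h_j)_l^2\,dt\le\kappa^2.$$

Thus $\mathbb E\|\sum_jX_j\|^2\le25(\kappa+\kappa^2)\|\mathbf q\|^2$, by (4.2).

*The term $W$.* Put $a_j(t)=\int_0^t(G(t-,s)\mathbf h_j)_j|\bar p_j(s)|\,ds$. By (6.2), $|W|\le V(1)$ entrywise, where

$$V(t)=\sum_{\text{updates }(s,j),\ s\le t}G(t,s)\mathbf h_j\,a_j(s).$$

We may again pass to Poisson clocks. Then $\mathbb E\|\mathbf a(t)\|^2\le25(b/d)^2\|\mathbf q\|^2$, by (6.3) and (4.2). The process $V$ decays at rate $b+1$ and jumps by $\mathbf h_j(V_j+a_j)$, so

$$\tfrac d{dt}\mathbb E\|V\|^2\le\mathbb E\big[-2\|V\|^2+2b\|V\|\|\mathbf a\|+\kappa\|V+\mathbf a\|^2\big]\le2b^2\,\mathbb E\|\mathbf a\|^2.$$

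Hence $\mathbb E\|W\|^2\le50\kappa^2\|\mathbf q\|^2$.

The root mean square of $\|\mathbf p(1)-\bar{\mathbf p}(1)\|$ is therefore at most $0.06\|\mathbf q\|$. Combine this with (6.1). $\square$

For an outer iteration, let $\mathbf r$ be the residual of $\mathbf x_k$ and set $\mathbf q_0=0$. Using a fresh shuffle each time, compute

$$\mathbf q_{i+1}=\mathbf q_i+\mathcal Z\big(\mathbf r-b^{-1}(I+U)\mathbf q_i\big),\qquad i=0,\dots,J-1,$$

and put $\mathbf x_{k+1}=\mathbf x_k+\mathbf q_J$. This takes $3J$ passes.

THEOREM 6.2. *Let $P$ be doubly stochastic with zero diagonal and entries at most $1/d$. Let $16\le b\le\min\{\sqrt d/100,\,1/(1-\alpha)\}$, $\delta=b(1-\alpha)$, and $J=\lceil\log_2(4/\delta)\rceil$. Then each outer iteration multiplies the root mean square Euclidean error by at most $1-\delta/4$.*

*Proof.* The new error is $(I+U)^{-1}\mathbf c+(\mathbf q-\mathbf q_J)$. Here $\langle\mathbf y,U\mathbf y\rangle\ge\delta\|\mathbf y\|^2$. Consequently $\|(I+U)^{-1}\|\le1/(1+\delta)\le1-\delta/2$ and $\|\mathbf q\|\le\|\mathbf c\|$. By Lemma 6.1, the second term has root mean square norm at most $2^{-J}\|\mathbf q\|\le\delta\|\mathbf c\|/4$. $\square$

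## 7. Conclusions.

For random sweeps on $d$-diffuse weighted graphs with $\sqrt d\le1/(1-\alpha)$, the choice of parameters in the inner-outer Gauss–Seidel method is worth a factor of order $\sqrt d$ in the worst case. A three-vector iteration attains this gain by using an inner damping factor far above one. Within the schemes of section 2, neither additional storage nor changing parameters improves the order. In the Euclidean norm, choosing bounded coefficients with hindsight does not improve it either.

Our lower bound uses weighted links, updates with replacement, and coefficients shared by all pages. We have not proved it for unweighted graphs, for the shuffled sweeps of section 6, or for page-dependent damping factors. We also do not know whether a single shuffle, reused in every sweep, gives the gain of Theorem 6.2, or whether the term $\log d$ in Theorem 5.1 is needed.
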